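\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand*{\fav}{\mathit{fav}}

\title{A One-Agent Proof of Convergence\\ for Swap Schelling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The main theorem of Chauhan, Lenzner and Molitor on strategic Schelling segregation concerns two types of agents without location preferences. It says that improving swaps always lead to an equilibrium if the tolerance parameter is at most $\frac12$ or if the network is regular. We prove both cases with one inequality, which involves only one of the two swapping agents.

Here regularity must mean that all neighborhoods have the same size, as the original proof also assumes. For window size $1$ this is ordinary regularity. For window size $2$ we show that equal degrees alone do not guarantee convergence.
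\end{abstract}

\section{Introduction}
Mild preferences about one's neighbors can divide a whole city. Schelling~\cite{Sch71} demonstrated this with agents of two types, each of whom wants at least a $\tau$-fraction of her neighbors to share her type and moves if they do not.

Chauhan, Lenzner and Molitor~\cite{CLM18} turned this process into a game on a network, in which two agents trade places whenever both profit. Their main result is that, without location preferences, the trading must stop if $\tau\le\frac12$ or if the network is regular. They prove it by showing that each trade lowers the number of neighboring pairs of different types.

A swap moves two agents, so it is natural to add up their two contributions to this number. We observe that either agent determines the whole change by herself. We may therefore choose which agent to follow, and for the one whose neighborhood does not grow, the theorem is immediate.

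\subsection{Related Work}
The closest work is~\cite{CLM18}, whose model and potential functions we use. As noted there, a similar potential appears earlier in Zhang's model with transferable utility~\cite{Zha04}. The two halves of the main result are Theorems~1 and~2 of~\cite{CLM18}, and they have separate proofs. The second proof distinguishes whether the swapping agents are neighbors. The first overlooks that they may be; see Remark~\ref{rem:gap}.

Echzell et al.~\cite{EFL19} extended convergence on regular networks to more than two types, and showed that it can fail on irregular networks for $\tau>\frac12$. For $\tau=1$, Agarwal et al.~\cite{AEGV20} found a tree with no equilibrium. Bil\`o et al.~\cite[Lemma~2.2 and Theorem~2.3]{BBLM20} proved convergence for any number of types when the degrees differ by at most one. They combine the improvement inequalities of both agents and carry an indicator of adjacency through the calculation. In these three papers, the neighbors of an agent are the agents on adjacent nodes.

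Recently, Alimi et al.~\cite{ADL26} simplified several equilibrium existence proofs with an entropy potential. In their games agents select resources and care about the types of those who select the same one, so neighborhoods do not overlap as they do here.

\subsection{Model and Notation}
We follow~\cite{CLM18}. Let $G=(V,E)$ be a finite, connected, undirected network with shortest-path distance $d$, and fix a \emph{window size} $w\ge1$. The \emph{neighborhood} of a node $u$ and its size are
\[
N(u)=\{v\ne u : d(u,v)\le w\},\qquad n(u)=|N(u)|.
\]
We call $G$ \emph{neighborhood-regular} if $n(u)$ is the same for all $u$. For $w=1$ this means that $G$ is regular. Rings and toroidal grids are neighborhood-regular for every $w$.

The agents form two types $A$ and $B$, with at least two agents each. In particular, $n(u)\ge1$ for all $u$. A \emph{placement} $p$ maps the agents injectively to $V$. Agents $x$ and $y$ are \emph{neighbors} if $p(y)\in N(p(x))$. Two neighbors of different types form a \emph{colored pair}, and $\Phi(p)$ is the number of (unordered) colored pairs.

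The \emph{ratio} $r_x$ of agent $x$ is the fraction of her neighbors who have her type, or $0$ if she has no neighbors. Given the \emph{tolerance parameter} $\tau\in[0,1]$, she is \emph{happy} if $r_x\ge\tau$. She has a favorite node $\fav_x$, and her cost is
\[
\bigl(\max(0,\tau-r_x),\ d(\fav_x,p(x))+1\bigr).
\]
Costs are compared lexicographically. A prime marks a quantity after a move.

\textbf{Swaps and Jumps:} In the \emph{Swap Schelling Game (SSG)} all nodes are occupied, and an exchange of two agents' locations is \emph{improving} if it strictly lowers both costs. In the \emph{Jump Schelling Game (JSG)} an improving move takes one agent to an empty node and strictly lowers her cost. A placement without improving moves is \emph{stable}.

\textbf{Variants:} In the \emph{uniform} games, u-SSG and u-JSG, the second entry of the cost is dropped. In the cf-SSG all agents have a common favorite node.

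\textbf{Convergence:} A game is a \emph{potential game} if some real function of the placement strictly decreases with each improving move. As there are finitely many placements, this holds exactly when every sequence of improving moves is finite~\cite{MS96}, and a lexicographically decreasing vector serves equally well. Otherwise the game has an \emph{improving response cycle}.

\subsection{Our Contribution}
Theorem~\ref{thm:main} is the main result of~\cite{CLM18}. Our proof of it is simpler than the earlier ones in three respects: it follows one agent instead of two, it never asks whether the two are neighbors, and it treats both hypotheses in the same line. Its only tool is the standard handshake count. What is new, as far as we know, is to apply this count to the type of the agent whose neighborhood does not grow.

We also give short proofs of the other convergence theorems of~\cite{CLM18}; see Table~\ref{tab:overview}.

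\begin{table}[h!]
\centering
\begin{tabular}{l|l|l|l}
Game & Assumptions & In~\cite{CLM18} & Here\\ \hline
u-SSG & $\tau\le\frac12$, any $G$, any $w$ & Thm.~1 & Thm.~\ref{thm:main}\\
u-SSG & any $\tau$, neighborhood-regular & Thm.~2$^*$ & Thm.~\ref{thm:main}\\ \hline
cf-SSG & any $\tau$, neighborhood-regular & Thm.~3$^*$ & Thm.~\ref{thm:fav}(a)\\
SSG & $\tau\ge\frac12$, neighborhood-regular & Thm.~4$^*$ & Thm.~\ref{thm:fav}(b)\\
SSG & $\tau<\frac12$, ring, $w=1$ & Thm.~5 & Thm.~\ref{thm:fav}(c)\\
u-JSG & any $\tau$, ring, $w=1$ & Thm.~6 & Thm.~\ref{thm:jump}
\end{tabular}
\caption{The potential games treated in this paper.}
\label{tab:overview}
\end{table}

The starred theorems need a correction. They are stated in~\cite{CLM18} for networks with equal degrees and any $w$, but their proofs assume that $n(u)$ is constant, which need not hold when $w\ge2$. We prove them under this assumption. Theorem~\ref{thm:cycle} shows that, with equal degrees alone, all three are false for $w=2$. The unstarred theorems are proved exactly as stated.

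\section{Dynamic Properties}
We begin with swaps and then turn to jumps.

\subsection{Dynamic Properties of Swaps}

\begin{theorem}\label{thm:main}
Let $w\ge1$. If $\tau\le\frac12$ or $G$ is neighborhood-regular, then every improving swap in the u-SSG strictly decreases $\Phi$. Hence the u-SSG is then a potential game, and starting from $p$ it reaches a stable placement after at most $\Phi(p)$ improving swaps.
\end{theorem}

\begin{proof}
Counting the neighbors of all agents of type $A$ gives
\[
\Phi(p)=\sum_{z\in A}n(p(z))\;-\;2\cdot\#\{\text{pairs of neighbors within }A\}.
\]
A swap between different types moves exactly one agent of $A$. Say she goes from $u$ to $v$, and her ratio changes from $r$ to $r'$. She belongs to $r\,n(u)$ pairs within $A$ before the swap and to $r'n(v)$ after it, so
\begin{equation}\label{eq:one}
\Phi(p')-\Phi(p)=n(v)(1-2r')-n(u)(1-2r).
\end{equation}
Since $\Phi$ is symmetric in the two types, \eqref{eq:one} holds for either of the swapping agents.

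Now take an improving swap. The agents have different types, as otherwise they would merely exchange their costs. Follow an agent whose move $u\to v$ has $n(v)\le n(u)$. Her cost drops, so $r<r'$ and $r<\tau$. By~\eqref{eq:one},
\begin{equation}\label{eq:main}
\Phi(p')-\Phi(p)<\bigl(n(v)-n(u)\bigr)(1-2r)\le0,
\end{equation}
because the second factor is positive if $\tau\le\frac12$, and the first is zero if $G$ is neighborhood-regular.
\end{proof}

This completes the proof of the main result. Nothing below is needed for it.

\begin{remark}\label{rem:gap}
The proof of~\cite[Theorem~1]{CLM18} concludes that $\Phi$ drops using only that the two agents are unhappy and of different types. This is valid when they are not neighbors. Otherwise they remain a colored pair after the swap, and the count there is off by two. For example, on the complete graph with two agents of each type and $\tau=\frac12$, everyone is unhappy, yet no swap changes $\Phi$. These swaps are not improving, so the theorem is unaffected, but the original argument needs a further case to exclude them. Equation~\eqref{eq:one} needs none.
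\end{remark}

\begin{remark}\label{rem:more}
The same inequality gives two extensions for the u-SSG.

(i) If $n(u)-n(v)=1$, then the change of $\Phi$ is odd by~\eqref{eq:one} and less than $1$ by the first inequality in~\eqref{eq:main}, so it is negative. Thus Theorem~\ref{thm:main} holds for every $\tau$ if the neighborhood sizes differ by at most one. This is the two-type case of~\cite[Theorem~2.3]{BBLM20}.

(ii) Suppose the types have their own tolerance parameters, with $\tau_A+\tau_B\le1$. By~\eqref{eq:one}, the function $\Phi(p)+(2\tau_A-1)\sum_{z\in A}n(p(z))$ changes by $2n(v)(t-r')-2n(u)(t-r)$, where $t=\tau_A$ if the agent we follow is in $A$, and $t=1-\tau_A$ otherwise. In an improving swap $r<t$, so the change is less than $2(n(v)-n(u))(t-r)\le0$. This game is therefore a potential game on every network.
\end{remark}

Next we add location preferences.

\begin{theorem}\label{thm:fav}
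Let $w\ge1$ and let $G$ be neighborhood-regular. The following are potential games:
\begin{itemize}
\item[(a)] the cf-SSG, for every $\tau$;
\item[(b)] the SSG, for $\tau\ge\frac12$;
\item[(c)] the SSG, for every $\tau$, if $G$ is a ring and $w=1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $k$ be the common neighborhood size. For a swap between different types, \eqref{eq:one} reads $\Phi(p')-\Phi(p)=-2k(r'-r)$ for either agent. So both ratios change by the same amount $\delta$, and $\Phi$ changes by $-2k\delta$.

(a) Agents of one type would merely exchange their costs, so an improving swap involves both types. The agents exchange their distances to the common favorite node, so one of them gets no closer. Her ratio must rise. Thus $\delta>0$ and $\Phi$ drops.

(b) Let $D(p)=\sum_z d(\fav_z,p(z))$, summed over all agents. We show that an improving swap of $x$ and $y$ lowers $(\Phi,D)$ lexicographically. If they have the same type, or if $\delta=0$, then $\Phi$ and the sum of their first cost entries are unchanged. Neither entry may grow, so both stay fixed. Hence both agents get closer to their favorite nodes, and $D$ drops. If $\delta>0$, then $\Phi$ drops.

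It remains to exclude $\delta<0$. An agent accepts a lower ratio only if she is happy afterwards, so we would have $r_x>r'_x\ge\frac12$ and $r'_y\ge\frac12$. Let $u=p(x)$. Then more than half of $N(u)$ has the type of $x$ before the swap, and at least half has the type of $y$ after it. This is impossible, since the only node that passes from the type of $x$ to that of $y$ is $u\notin N(u)$.

(c) Part (b) used $\tau\ge\frac12$ only to infer that happy agents have ratio at least $\frac12$. Here all ratios lie in $\{0,\frac12,1\}$, so this is true for every $\tau>0$. If $\tau=0$, then only distances matter, and every improving swap lowers $D$.
\end{proof}

We now show that equal degrees cannot replace equal neighborhood sizes. The idea of using three branches, two of which must agree in type, comes from the tree of Agarwal et al.~\cite[Theorem~3.1]{AEGV20}.

\begin{theorem}\label{thm:cycle}
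Let $w=2$ and $\tau>\frac12$. There is a connected network with all degrees equal on which, for $|A|=|B|$, the u-SSG has an improving response cycle. So do the cf-SSG and the SSG, for any favorite nodes.
\end{theorem}

\begin{proof}
Put $\alpha=\frac1{2(6s+5)}$ and $\beta=\frac1{2(2s+3)}$, where the integer $s\ge1$ is so large that $\frac12+\alpha<\tau$. Note that $\alpha<\beta$. Indices are taken modulo $3$.

Start with a triangle $u_0u_1u_2$. For each $i$ add a new clique on $Q_i\cup R_i\cup\{v_i\}$, where $|Q_i|=2s$ and $|R_i|=2$. Delete a perfect matching of $Q_i$, and join $u_i$ to every node of $Q_i$. All degrees are now $2s+2$, and
\begin{align*}
N(u_i)&=Q_0\cup Q_1\cup Q_2\cup R_i\cup\{u_{i+1},u_{i-1},v_i\}, & n(u_i)&=6s+5,\\
N(v_i)&=Q_i\cup R_i\cup\{u_i\}, & n(v_i)&=2s+3.
\end{align*}
Call a placement \emph{balanced} if, for every $i$, each of $Q_i$ and $R_i$ is split evenly between the types, and $u_i$ and $v_{i+1}$ hold different types. Such placements exist for $|A|=|B|=3s+6$.

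In a balanced placement, choose $i$ such that $u_i$ and $u_{i+1}$ hold the same type. Let $x$ be the agent on $u_i$ and $y$ the agent on $v_{i+1}$. Since $u_{i-1}$ and $v_i$ hold different types, each of $N(u_i)$ and $N(v_{i+1})$ consists of an evenly split set together with $u_{i+1}$, which has the type of $x$. As $x$ and $y$ are not neighbors, their swap changes the ratios as follows:
\[
r_x:\ \tfrac12+\alpha\ \longrightarrow\ \tfrac12+\beta,
\qquad
r_y:\ \tfrac12-\beta\ \longrightarrow\ \tfrac12-\alpha.
\]
Both ratios start below $\tau$ and rise, so both first cost entries drop. The swap is thus improving in all three games, and the new placement is again balanced. We can continue forever, so some placement recurs.
\end{proof}

\subsection{Dynamic Properties of Jumps}
The remaining convergence theorem of~\cite{CLM18} is proved there by checking eleven kinds of jumps. Up to scaling and an additive constant, the potential below is theirs. In this form it suffices to look at the three possible ratios.

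\begin{theorem}\label{thm:jump}
On a ring with $w=1$, the u-JSG is a potential game for every $\tau$.
\end{theorem}

\begin{proof}
Give weight $1$ to each colored pair and weight $-2$ to each pair of neighbors of the same type. The pairs containing a given agent have total weight at least $0$ if her ratio is $0$, exactly $-1$ if it is $\frac12$, and at most $-2$ if it is $1$. An improving jump raises her ratio and affects no other pairs. Hence it lowers the total weight of all pairs.
\end{proof}

\section{Conclusion and Open Questions}
With two types and no empty nodes, the locations of one type determine those of the other, so a swap can be analyzed as the move of a single agent. The two conditions for convergence in the u-SSG, equal neighborhood sizes and $\tau\le\frac12$, then correspond to the two factors in~\eqref{eq:main}.

Equation~\eqref{eq:one} relies on having only two types, so it does not replace the results of~\cite{EFL19,BBLM20} for three or more. Also, the networks of Theorem~\ref{thm:cycle} have degree at least $4$, and the degree grows as $\tau$ approaches $\frac12$. We leave open for which $w\ge2$ and $\tau>\frac12$ the u-SSG converges on all regular networks of a given degree.

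\end{document}
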